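# Rank Correlation Networks Determine Their Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlation network places a time series at each vertex and weights the edges by pairwise correlations. When the series are noisy combinations of $d_0$ sinusoids, spectral embedding of the Pearson network is known to recover their Fourier coefficients up to an orthogonal transformation. That transformation mixes the frequencies, and under white noise it cannot be removed. We ask whether some other correlation network determines the coefficients themselves. We show that the network of Kendall's tau does, even though it is unchanged when the time points are shuffled. For almost all coefficients, $15d_0+4$ vertices identify the integer relations among the unknown frequencies, and identify the coefficients up to an explicit group of dimension at most $d_0$. With $4d_0$ vertices this fails. For periodic signals, the network alone therefore yields every waveform, up to a common sign and a common shift, reversal and rescaling of time. We give an estimator that attains the optimal uniform rate $\sqrt{(\log n)/T}$ for $n$ series of length $T$. The main tool is a rigidity theorem: every map of latent positions that preserves Kendall's tau on an open set is linear.

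## 1 Introduction

Many networks in neuroscience, finance and ecology are computed rather than observed. One records a time series at each vertex and takes the correlations between series as edge weights (Masuda et al., 2025). The series are then often set aside, so it is natural to ask how much of them the network retains.

Levin (2026) gave an answer for Pearson correlation. If the signals are spanned by a few Fourier basis elements, then the network is a latent space network whose latent positions are the standardized Fourier coefficients. The adjacency spectral embedding (ASE) estimates these positions up to an orthogonal transformation. Such non-identifiability is familiar, and it is harmless for tasks like clustering (Agterberg et al., 2020). Here, however, the coordinates have a meaning, which the transformation erases. The embedding cannot say whether a vertex carries a pure tone or an equal mixture of ten tones. Levin remarks that his analysis applies equally to any other basis, and Lemma 1 below shows that no method based on the Pearson network can do better.

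This raises a question that appears not to have been considered: *is there a correlation network from which the Fourier coefficients themselves can be read?* The rank correlation of Kendall (1938) seems a poor candidate. It involves no lags and ignores the order of the time points. For elliptical data it is a fixed function of the Pearson correlation (Lindskog et al., 2003), and it is typically used as a robust substitute for it (Liu et al., 2012).

We show that the Kendall network nonetheless determines the coefficients. First, it is a latent space network whose kernel depends on the additive relations among the frequencies (Lemma 2). No nonlinear distortion of the latent positions can compensate for a change of this kernel (Theorem 1), and its linear symmetries can be listed (Lemma 3). Second, the number of vertices needed for identifiability is of order exactly $d_0$ (Theorem 2). Third, the coefficients can be estimated uniformly over the vertices, at a rate that could not be improved even with the raw series and the frequencies in hand (Theorem 3).

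**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathrm i$ for the imaginary unit, $\mathbb T$ for the unit circle in $\mathbb C$ and $\mathbb O_d$ for the orthogonal group. The largest Euclidean norm of a row of $\mathbf X$ is $\|\mathbf X\|_{2,\infty}$. We put $d=2d_0$ and identify $\mathbb C^{d_0}$ with $\mathbb R^d$, so that $x\cdot z=\Re\sum_l x_l\bar z_l$. Other products of vectors, and functions of vectors, are taken coordinatewise. The symbol $\mathbb C^d$ denotes the complexification of $\mathbb R^d$, to which the dot product is extended bilinearly.

## 2 Model Setup and Main Results

Let $k=(k_1,\dots,k_{d_0})$ be a vector of distinct integer frequencies in $(0,T/2)$, and put $\phi_t=e^{-2\pi\mathrm i kt/T}\in\mathbb T^{d_0}$. We consider the time series

$$
Z_{i,t}=\sqrt{\nu_i}\,\big(x_i\cdot\phi_t+N_{i,t}\big),\qquad i\in[n],\ t\in[T],\tag{1}
$$

where the $N_{i,t}$ are independent standard normals. This is the model of Levin (2026) with Gaussian white noise, as in his main experiments. The vector $x_i\in\mathbb C^{d_0}$ holds the Fourier coefficients of the $i$-th signal, in units of its noise standard deviation. We collect these vectors in the rows of $\mathbf X\in\mathbb R^{n\times d}$. The frequencies, coefficients and variances $\nu_i>0$ are all unknown.

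**Lemma 1.** *Under (1), the law of the Pearson correlation network is unchanged if $k$ is replaced by any other frequency vector and $\mathbf X$ by $\mathbf XQ$, for any $Q\in\mathbb O_d$.*

*Proof.* The $T\times d$ matrix $\mathbf F_k$ with rows $\phi_t$ satisfies $\mathbf F_k^\top\mathbf F_k=(T/2)I$ and $\mathbf F_k^\top\mathbf 1=0$. So for any other $\tilde k$ there is $W\in\mathbb O_T$ with $W\mathbf 1=\mathbf 1$ and $W\mathbf F_k=\mathbf F_{\tilde k}Q^\top$. Applying $W$ to every series preserves both the Pearson correlations and the law of the noise. ∎

We study instead the *Kendall network*, whose edge weights are

$$
\tau_{i,j}=\binom T2^{-1}\sum_{s<t}\operatorname{sgn}(Z_{i,s}-Z_{i,t})\operatorname{sgn}(Z_{j,s}-Z_{j,t}),\qquad i\ne j .
$$

These weights are unchanged if each series is passed through its own unknown strictly increasing function. We address two questions.

1. Which features of $k$ and $\mathbf X$ does the Kendall network identify, and from how many vertices?
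2. At what rate can these features be estimated?

### 2.1 Latent structure in rank correlation networks

The network depends on the signals only through $\mathbf X$ and the unordered points $\phi_1,\dots,\phi_T$. These points form a subgroup of $\mathbb T^{d_0}$, so we describe frequencies by the subgroup that they fill out as $T$ grows.

Call a closed connected subgroup $H\subseteq\mathbb T^{d_0}$ a *frequency torus* if the $2d_0$ characters $z\mapsto z_l^{\pm1}$ are distinct on $H$. There are countably many frequency tori. We write $H=\{e^{\mathrm i\theta}:\theta\in\mathfrak h\}$, where $\mathfrak h\subseteq\mathbb R^{d_0}$ is the Lie algebra, and

$$
H^\perp=\Big\{a\in\mathbb Z^{d_0}:\prod_l z_l^{a_l}=1\text{ for all }z\in H\Big\}.
$$

We say that $k$ *matches $H$ to order $\ell$* if, for all $a\in\mathbb Z^{d_0}$ with $\|a\|_1\le\ell$,

$$
\sum_l a_lk_l\equiv0\pmod T\quad\Longleftrightarrow\quad a\in H^\perp .
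$$

Harmonics of one fundamental frequency match a circle, and randomly chosen frequencies match the full torus (see Section 3).

Let $\psi(a)=\operatorname{erf}(a/2)$. For a probability measure $\rho$ on $\mathbb R^d$, define

$$
K_\rho(x,y)=\int\psi(x\cdot u)\,\psi(y\cdot u)\,\rho(du).
$$

Let $\rho_H$ be the law of $z-z'$ for $z,z'$ independent and uniform on $H$, and write $K_H=K_{\rho_H}$. Define $K_k$ in the same way, with $z,z'$ drawn uniformly from $\phi_1,\dots,\phi_T$. The following lemma is proved in Appendix E.

**Lemma 2.** *For $i\ne j$ and $\epsilon>0$,*

$$
\Pr\big[\,|\tau_{i,j}-K_k(x_i,x_j)|>\epsilon+1/T\,\big]\le2e^{-T\epsilon^2/8}.
$$

*If $k$ matches $H$ to order $\ell$ and $\|x\|,\|y\|\le R_0$, then $|K_k(x,y)-K_H(x,y)|\le Ce^{-\ell}$, where $C$ depends only on $d_0$ and $R_0$.*

Unlike the dot product, $K_H$ depends on the Fourier basis. For instance, when $H=\mathbb T^{d_0}$,

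$$
\pi K_H(x,x)=\|x\|^2-\tfrac12\|x\|^4+\tfrac18\sum_l|x_l|^4+O(\|x\|^6).
$$

This alone does not give identifiability, because a nonlinear change of the unobserved positions might undo the dependence. Such changes do exist for some $\rho$. If $\rho$ is uniform on the standard basis vectors and their negatives, then $x\mapsto\psi^{-1}(Q\psi(x))$ preserves $K_\rho$ near the origin for every $Q\in\mathbb O_d$.

Our first theorem, proved in Appendix A, excludes this in considerable generality. Let $\mathcal P_d$ be the set of symmetric, compactly supported probability measures on $\mathbb R^d$ that give no mass to any proper linear subspace. Every $\rho_H$ belongs to $\mathcal P_d$, since for $x\neq0$ the function $x\cdot(z-z')$ is analytic and not identically zero on the connected manifold $H\times H$.

**Theorem 1.** *Let $d\ge2$ be any integer, let $\rho,\tilde\rho\in\mathcal P_d$, and let $U\subseteq\mathbb R^d$ be open and nonempty. Suppose that a map $h:U\to\mathbb R^d$ satisfies*

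$$
K_{\tilde\rho}(h(x),h(y))=K_\rho(x,y)\qquad\text{for all }x,y\in U.
$$

*Then $h(x)=Lx$ for an invertible matrix $L$, and $\rho$ is the image of $\tilde\rho$ under $L^\top$.*

It remains to find the possible $L$. A *relabeling* is a map $P$ of $\mathbb C^{d_0}$ that permutes the coordinates and conjugates some of them. It corresponds to reordering the frequencies and writing $-k_l$ in place of some $k_l$. Define

$$
\mathcal G(H,\tilde H)=\big\{\operatorname{diag}(\varepsilon g)\,P:\ PH=\tilde H,\ \ g\in\tilde H,\ \ \varepsilon\in\{\pm1\}^{d_0},\ \ \varepsilon\tilde{\mathfrak h}=\tilde{\mathfrak h}\big\}\subseteq\mathbb O_d ,
$$

where $P$ ranges over relabelings. This set is empty unless $\tilde H$ is a relabeling of $H$. The factor $g$ is the limiting form of a time shift. The next lemma is proved in Appendix B.

**Lemma 3.** *For frequency tori $H$ and $\tilde H$, the matrix $L^\top$ maps $\rho_{\tilde H}$ to $\rho_H$ if and only if $L\in\mathcal G(H,\tilde H)$.*

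In particular, $\mathcal G(H,H)$ is a compact group with identity component $H$. Its dimension is at most $d_0$, whereas $\mathbb O_d$ has dimension $d_0(2d_0-1)$.

**Remark 1.** Theorem 1 is not specific to sinusoids. Suppose that the $\phi_t$ in (1) are instead independent draws from any compactly supported law that gives no mass to affine hyperplanes. Then $\mathbb E\tau_{i,j}=K_\rho(x_i,x_j)$, where $\rho\in\mathcal P_d$ is the law of $\phi_1-\phi_2$. For loadings that fill an open set, Kendall's tau therefore determines both the loadings and $\rho$, up to one linear change of coordinates.

### 2.2 Recovering Fourier coefficients

Theorem 1 uses a continuum of vertices, and it uses the diagonal values $K_\rho(x,x)$, which a network does not record. Neither is needed. Write

$$
\Phi_H(\mathbf X)=\big(K_H(x_i,x_j)\big)_{i<j}
$$

for the population Kendall network. The next theorem is proved in Appendix D.

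**Theorem 2.** *Let $H$ be a frequency torus.*

*(a) If $n\ge15d_0+4$, then for Lebesgue almost every $\mathbf X\in\mathbb R^{n\times d}$ the following holds. For every frequency torus $\tilde H\subseteq\mathbb T^{d_0}$ and every $\tilde{\mathbf X}\in\mathbb R^{n\times d}$,*

$$
\Phi_{\tilde H}(\tilde{\mathbf X})=\Phi_H(\mathbf X)\quad\Longleftrightarrow\quad\tilde{\mathbf X}=\mathbf XL^\top\text{ for some }L\in\mathcal G(H,\tilde H).
$$

*(b) If $n\le4d_0$, then this equivalence fails for almost every $\mathbf X$, even with $\tilde H=H$.*

We turn to estimation. Put $n_1=15d_0+4$, and call the first $n_1$ vertices *anchors*.

**Assumption 1.** The number $d_0$ is fixed and known, $n\ge n_1$, and $\log n=o(T)$. All $x_i$ lie in the centered closed ball $\mathcal B$ of a fixed, known radius $R_0$. The anchor positions do not depend on $T$, and $(x_1,\dots,x_{n_1})$ lies outside a Lebesgue null set $\mathcal N$ that depends only on $d_0$.

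The set $\mathcal N$ is specified in Appendix E. Anchors drawn from a density avoid it almost surely. The other rows may be placed anywhere in $\mathcal B$.

Fix an enumeration of the frequency tori. Let $\hat H$ be the first one for which

$$
\min_{y_1,\dots,y_{n_1}\in\mathcal B}\ \max_{i<j\le n_1}\big|\tau_{i,j}-K_{\hat H}(y_i,y_j)\big|\tag{2}
$$

is at most $T^{-1/3}$, or an arbitrary one if there is none. Let $\hat x_1,\dots,\hat x_{n_1}$ attain this minimum. As in out-of-sample embedding (Levin et al., 2021), we then place each remaining vertex separately:

$$
\hat x_i\in\operatorname*{arg\,min}_{y\in\mathcal B}\ \max_{j\le n_1}\big|\tau_{i,j}-K_{\hat H}(y,\hat x_j)\big|.\tag{3}
$$

This defines $\hat{\mathbf X}$. We also consider a variant $\check{\mathbf X}$, which uses the kernel $K_{\check k}$ in (2) and (3), with the frequency vector $\check k$ chosen to minimize (2). Our main result is proved in Appendix E.

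**Theorem 3.** *Suppose that Assumption 1 holds, and let $T\to\infty$.*

*(a) Suppose that $k$ matches a fixed, unknown frequency torus $H$ to order $\log T$. Then $\hat H$ is a relabeling of $H$ with probability tending to one, and*

$$
\min_{L\in\mathcal G(H,\hat H)}\big\|\hat{\mathbf X}-\mathbf XL^\top\big\|_{2,\infty}=O_P\left(\sqrt{\frac{\log n}{T}}\right).
$$

*(b) Suppose that $T$ is prime. Then for every sequence of frequency vectors,*

$$
\min_{w,P}\big\|\check{\mathbf X}-\mathbf X(\operatorname{diag}(w)P)^\top\big\|_{2,\infty}=o_P(1),
$$

*where $w$ ranges over $\mathbb T^{d_0}$ and $P$ over relabelings.*

*(c) There is an absolute constant $c>0$ such that the following holds for large $n$ and $T$. Let $\bar{\mathbf X}$ be any estimator, which may use the raw series, the frequencies and the variances. For some choice of the non-anchor rows, $\min_{Q\in\mathbb O_d}\|\bar{\mathbf X}-\mathbf XQ\|_{2,\infty}\ge c\sqrt{(\log n)/T}$ with probability at least $1/2$.*

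**Remark 2.** Parts (a) and (b) also hold when each row of the noise is a unit-variance Gaussian moving average of fixed order $q$, with its own unknown filter. Only a fraction $O(q/T)$ of the terms in $\mathbb E\tau_{i,j}$ change, and the bounded differences in the proof of Lemma 2 grow by a factor $q+1$.

The closest earlier result is Theorem 1 of Levin (2026), which bounds the $(2,\infty)$ error of the ASE modulo $\mathbb O_d$. It allows more general noise and growing $d$, and it assumes a diverging signal-to-noise ratio. Theorem 3 holds at a bounded signal-to-noise ratio and replaces $\mathbb O_d$ by $\mathcal G(H,H)$. By Lemma 1, no sharper analysis of the Pearson network can achieve this when $d_0\ge2$.

Other ways of removing a rotation need information that we do not have. Blind source separation uses lagged covariances (Belouchrani et al., 1997), and non-Gaussian factor analysis uses higher moments of the raw data (Mooijaart, 1985; Bonhomme and Robin, 2009). Varimax works from a network, but it needs independent leptokurtic latent coordinates (Rohe and Zeng, 2023). Our results apply even when the $x_i$ have a rotation invariant law. Nonmetric factor analysis allows monotone distortions of each variable, but it works from the full table of ranks (Kruskal and Shepard, 1974).

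In the language of Asimow and Roth (1978) and later work, Theorem 2 establishes generic global rigidity. Singer and Cucuringu (2010) brought this viewpoint to inner products, and Cruickshank et al. (2023) extended it to known polynomial measurements. Our kernel is transcendental and is itself unknown. The idea of deducing global from infinitesimal rigidity by means of spare vertices appears, for Euclidean distances, in Tanigawa (2015).

## 3 Examples

We illustrate Theorem 3 in the two extreme cases, $\dim H=1$ and $\dim H=d_0$.

### 3.1 Periodic signals

Let $\kappa_1,\dots,\kappa_{d_0}$ be fixed, distinct positive integers with no common factor. Let $k=k_0\kappa$, with $k_0$ coprime to $T$. The $i$-th signal is then $\sqrt{\nu_i}f_i(2\pi k_0t/T)$, with waveform

$$
f_i(\theta)=\Re\sum_l x_{i,l}\,e^{\mathrm i\kappa_l\theta}.
$$

For large $T$, the vector $k$ matches the circle $H=\{e^{-\mathrm i\kappa\theta}:\theta\in\mathbb R\}$ to order $\log T$. When $\hat H$ is a circle, write it as $\{e^{-\mathrm i\hat\kappa\theta}\}$ with $\hat\kappa$ a primitive integer vector, and put $\hat f_i(\theta)=\hat x_i\cdot e^{-\mathrm i\hat\kappa\theta}$.

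**Corollary 1.** *Under Assumption 1, the sets $\{|\hat\kappa_l|\}$ and $\{\kappa_l\}$ coincide with probability tending to one, and*

$$
\min_{\varepsilon,\varepsilon'\in\{\pm1\},\ \theta_0\in\mathbb R}\ \max_{i\in[n]}\ \sup_\theta\big|\hat f_i(\theta)-\varepsilon f_i(\varepsilon'\theta+\theta_0)\big|=O_P\left(\sqrt{\frac{\log n}{T}}\right).
$$

*Proof.* The only sign vectors that preserve the line $\mathbb R\hat\kappa$ are $\pm(1,\dots,1)$. So each $L\in\mathcal G(H,\hat H)$ satisfies $L^\top e^{-\mathrm i\hat\kappa\theta}=\varepsilon e^{-\mathrm i\kappa(\varepsilon'\theta+\theta_0)}$ for some $\varepsilon,\varepsilon',\theta_0$. Now apply Theorem 3(a). ∎

The remaining ambiguities are unavoidable. Negating all series leaves the network unchanged. So does the permutation $t\mapsto at+b\pmod T$ for $a$ coprime to $T$, which can shift time, reverse it, or change $k_0$.

### 3.2 Random frequencies

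Suppose that the frequencies are sampled uniformly without replacement, as in the experiments of Levin (2026). A given nonzero $a$ with $\|a\|_1\le\log T$ satisfies $\sum_la_lk_l\equiv0\pmod T$ with probability $O(T^{-1}\log T)$. By a union bound, $k$ matches $\mathbb T^{d_0}$ to order $\log T$ with probability tending to one.

Theorem 3(a) then recovers the power spectrum $(|x_{i,l}|^2)_l$ of every vertex, up to one common ordering of the frequencies. It also recovers each term of the decomposition

$$
\mathbf X\mathbf X^\top=\sum_{l=1}^{d_0}\big[\Re(x_{i,l}\bar x_{j,l})\big]_{i,j}.
$$

A single Kendall network can thus be split into $d_0$ single-frequency networks, without filtering any time series.

## 4 Discussion and Conclusion

The Pearson and Kendall networks each hold one number per pair of vertices, and both ignore the order of time. Under white noise the first is blind to the Fourier basis. We have shown that the second determines the power spectra and, for periodic signals, the waveforms.

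Our results concern what the network contains, and they do not yet give a practical method. The problem (2) has a size that depends only on $d_0$, but it is not convex, and we report no numerical experiments. The constant in Theorem 3(a) comes from a compactness argument and depends on $H$, $R_0$ and the anchors. The rate is therefore shown to be optimal in $n$ and $T$ only. We expect the constant to deteriorate for weak signals, where $K_H$ is close to a multiple of the dot product.

Several questions remain. The exact number of vertices needed lies between $4d_0+1$ and $15d_0+4$, and we expect it to be $4d_0+O(1)$. We do not know whether the rate in Theorem 3(a) holds uniformly over frequencies in the setting of Theorem 3(b). It would also be interesting to treat Spearman's correlation, unknown $d_0$, and noise of unknown distribution.

## Appendix A. Rigidity of the Kendall Kernel

For $\rho\in\mathcal P_d$, let $\Psi(x)\in L^2(\rho)$ be the function $u\mapsto\psi(x\cdot u)$, so that $K_\rho(x,y)=\langle\Psi(x),\Psi(y)\rangle$. Since $\rho$ has compact support, $\Psi$ and $K_\rho$ extend to entire functions on $\mathbb C^d$ and $\mathbb C^d\times\mathbb C^d$. For $x\ne0$ let $s_x(u)=\operatorname{sgn}(x\cdot u)$, and let $\mathcal S=\{s_x:x\neq0\}$. Tildes denote the same objects for $\tilde\rho$.

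We will use the following observation twice. If $\rho$-almost every $u$ is an eigenvector of a matrix, then that matrix is scalar, since otherwise $\rho$ would be carried by finitely many proper subspaces.

**Lemma 4.** *Let $\rho\in\mathcal P_d$.*

*(a) If $g\in L^2(\rho;\mathbb C)$ is odd and $\int g(u)\psi(x\cdot u)\,d\rho=0$ for all $x$ in a nonempty open subset of $\mathbb R^d$, then $g=0$. The same holds for even $g$ with $\psi'$ in place of $\psi$.*

*(b) The map $\Psi$ is an immersion, and it is a homeomorphism onto a relatively closed subset of the open unit ball of $L^2(\rho)$. The closure of its image is $\Psi(\mathbb R^d)\cup\mathcal S$.*

*(c) If $m\ge2d+1$, then for almost every $(x_1,\dots,x_m)$ the map $\iota(y)=(K_\rho(y,x_i))_{i\le m}$ is an injective immersion of $\mathbb R^d$.*

*Proof.* (a) The integral is entire in $x$, so it vanishes identically. All odd Taylor coefficients of $\psi$ are nonzero, so $g$ is orthogonal to $(x\cdot u)^j$ for all $x$ and all odd $j$. By symmetry of $\rho$, the same is true for even $j$. These functions span the polynomials, which are dense in $L^2(\rho)$. The even case is identical.

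(b) The map $\Psi$ and its differential are injective, because $\psi'>0$ and proper subspaces are null. Clearly $\|\Psi(x)\|<1$. If $\|x_m\|\to\infty$ and $x_m/\|x_m\|\to\omega$, then dominated convergence gives $\Psi(x_m)\to s_\omega$, which has norm one. The remaining claims follow.

(c) We use the dimension count of Sontag (2002, Lemma 2.1 and Theorem 2). Let $\beta(\theta,x)$ be real analytic, with $\theta$ in an open subset of $\mathbb R^{2d}$, and suppose that $\beta(\theta,\cdot)\not\equiv0$ for every $\theta$. The analytic set

$$
\{(\theta,x_1,\dots,x_m):\beta(\theta,x_i)=0\text{ for all }i\}
$$

has dimension at most $2d+m(d-1)<md$. Its projection to $(x_1,\dots,x_m)$ is therefore null. Apply this to $K_\rho(y,x)-K_\rho(y',x)$ with $y\ne y'$, and to $v\cdot\nabla_1K_\rho(y,x)$ with $v\ne0$. By (a) and (b), neither vanishes identically in $x$. ∎

*Proof of Theorem 1.* We extend $h$ to all of $\mathbb R^d$, determine its action on the sign functions, and deduce that it is linear. The first step is in the spirit of Calabi's (1953) extension of local isometries.

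*Step 1: extension.* We have $\|\tilde\Psi(h(x))-\tilde\Psi(h(y))\|=\|\Psi(x)-\Psi(y)\|$ on $U$. By Lemma 4(b), $h$ is continuous and injective, so $h(U)$ is open by invariance of domain. By Lemma 4(a), there is then a unitary map $W$ between the odd subspaces of $L^2(\rho)$ and $L^2(\tilde\rho)$ with $W\Psi=\tilde\Psi\circ h$ on $U$.

Let $\Omega$ be the interior of $\{x:W\Psi(x)\in\tilde\Psi(\mathbb R^d)\}$, and set $h=\tilde\Psi^{-1}\circ W\Psi$ on $\Omega$. Take $x_0\in\overline\Omega$. Since $\|W\Psi(x_0)\|<1$, Lemma 4(b) gives $W\Psi(x_0)=\tilde\Psi(y_0)$ for some $y_0$. Choose a bounded linear map $\Pi:L^2(\tilde\rho)\to\mathbb R^d$ such that $\Pi\tilde\Psi$ is an analytic diffeomorphism near $y_0$.

On a small ball around $x_0$, the map $h_0=(\Pi\tilde\Psi)^{-1}\circ\Pi W\Psi$ is analytic. It agrees with $h$ on the nonempty open part of the ball that lies in $\Omega$. So $\tilde\Psi\circ h_0=W\Psi$ on the whole ball, and $x_0\in\Omega$. Hence $\Omega=\mathbb R^d$ and $h$ is analytic.

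Since $\Psi(0)=0$, we have $h(0)=0$. The matrix $L=Dh(0)$ is invertible because $W\Psi$ is an immersion. Replace $h$ by $L^{-1}h$ and $\tilde\rho$ by its image under $L^\top$. We may thus assume $L=I$.

*Step 2: sign functions.* Applying Step 1 to $h^{-1}$ as well shows that $W$ maps $\Psi(\mathbb R^d)$ onto $\tilde\Psi(\mathbb R^d)$. By Lemma 4(b), it maps $\mathcal S$ onto $\tilde{\mathcal S}$. For $y\neq0$, the function $s_y$ is the unique maximizer of $\langle\Psi(y),s\rangle$ over $s\in\mathcal S$. Therefore $Ws_y=\tilde s_{h(y)}$. Sign functions are invariant under positive scaling, so

$$
Ws_y=Ws_{\epsilon y}=\tilde s_{h(\epsilon y)/\epsilon}\longrightarrow\tilde s_y\qquad\text{as }\epsilon\downarrow0 .
$$

Thus $Ws_y=\tilde s_y$, and for all $x$ and $y$,

$$
\int\psi(x\cdot u)\operatorname{sgn}(y\cdot u)\,d\rho=\int\psi(h(x)\cdot u)\operatorname{sgn}(y\cdot u)\,d\tilde\rho .\tag{4}
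$$

*Step 3: linearity.* Write $u=r\omega$ in polar coordinates, and let $\mu$ be the sum of the laws of $\omega$ under $\rho$ and $\tilde\rho$. Disintegrate $\rho=\rho_\omega(dr)\mu(d\omega)$ and $\tilde\rho=\tilde\rho_\omega(dr)\mu(d\omega)$. The masses of $\rho_\omega$ and $\tilde\rho_\omega$ sum to one. Put $G_\omega(a)=\int\psi(ra)\rho_\omega(dr)$, and define $\tilde G_\omega$ likewise.

An odd finite signed measure on the sphere is determined by its integrals against the functions $\operatorname{sgn}(y\cdot\omega)$. This is the injectivity of the hemispherical transform (Rubin, 1999). Apply it to (4) for a countable dense set of $x$, and use continuity. For $\mu$-almost every $\omega$, we obtain

$$
G_\omega(x\cdot\omega)=\tilde G_\omega(h(x)\cdot\omega)\qquad\text{for all }x .
$$

If $\tilde\rho_\omega$ were zero, then $\rho_\omega$ would be zero too, which is impossible. So $\tilde G_\omega'>0$. Differentiating in $x$ shows that almost every $\omega$ is an eigenvector of $Dh(x)^\top$, whence $Dh(x)=c(x)I$.

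Each component of $h$ thus depends only on its own coordinate. Since $d\ge2$, the function $c$ is constant, and $h$ is the identity. Finally, $K_\rho=K_{\tilde\rho}$, and comparing Taylor coefficients shows that $\rho$ and $\tilde\rho$ have the same even moments. Both are symmetric and compactly supported, so they are equal. ∎

## Appendix B. Symmetries of Frequency Tori

*Proof of Lemma 3.* The map $(c,e^{\mathrm i\theta})\mapsto(ce^{\mathrm i\theta},ce^{-\mathrm i\theta})$ is a surjective endomorphism of $H\times H$, so it preserves the uniform law. Hence

$$
\rho_H\ \text{ is the law of }\ 2\mathrm i\,c\sin\theta,\qquad c,\ e^{\mathrm i\theta}\text{ independent and uniform on }H.\tag{5}
$$

This law is invariant under $H$, and under any sign vector $\varepsilon$ with $\varepsilon\mathfrak h=\mathfrak h$. A relabeling $P$ maps it to $\rho_{PH}$. This proves sufficiency.

For necessity, note that a uniform element of a frequency torus has mean zero and covariance $I/2$, by orthogonality of characters. So $L$ is orthogonal and maps $\rho_H$ to $\rho_{\tilde H}$.

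We claim that the group of orthogonal symmetries of $\rho_H$ has identity component $H$. The argument tracks zeros, as in phase retrieval (Walther, 1963). Let $Q_t$ be a continuous path of symmetries with $Q_0=I$. Fix $\xi\in\mathbb R^d$, let $z$ be uniform on $H$, and put

$$
F_t(\zeta)=\mathbb E\exp(\zeta\,\xi\cdot Q_tz),\qquad\zeta\in\mathbb C .
$$

The product $F_t(\zeta)F_t(-\zeta)$ does not depend on $t$, so the zeros of $F_t$ lie in a fixed discrete set. By the argument principle, their multiplicities do not depend on $t$. Each $F_t$ has exponential type, with $F_t(0)=1$ and $F_t'(0)=0$. Hadamard's factorization theorem now gives $F_t=F_0$.

Thus $Q_t$ preserves the law of $z$, and it restricts to an isometry of the flat torus $H$. Isometries of a flat torus that are connected to the identity are translations. Since $H$ spans $\mathbb R^d$, the map $Q_t$ is multiplication by an element of $H$. This proves the claim.

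It follows that $LHL^{-1}=\tilde H$ as groups of matrices. For either group, the $d_0$ coordinate planes are irreducible and pairwise inequivalent, so they are the only minimal invariant subspaces. Hence $L$ permutes them. That is, $L=\operatorname{diag}(w)P$ for some $w\in\mathbb T^{d_0}$ and some relabeling $P$, and $PH=\tilde H$. Multiplication by $w$ then preserves $\rho_{\tilde H}$.

For $\varepsilon\in\{\pm1\}^{d_0}$ and $b\in\mathbb Z^{d_0}$, the set $\{\theta\in\tilde{\mathfrak h}:\varepsilon\theta+\pi b\in\tilde{\mathfrak h}\}$ is empty or an affine subspace of $\tilde{\mathfrak h}$. Choose $\theta\in\tilde{\mathfrak h}$ outside the countably many proper ones, with every $\sin\theta_l\ne0$.

Since $w$ preserves the support described by (5), we have $w\sin\theta=c\sin\theta'$ for some $c\in\tilde H$ and $\theta'\in\tilde{\mathfrak h}$. Taking moduli gives $\theta'=\varepsilon\theta+\pi b$ for some $\varepsilon$ and $b$. By the choice of $\theta$, we get $\pi b\in\tilde{\mathfrak h}$ and $\varepsilon\tilde{\mathfrak h}=\tilde{\mathfrak h}$. Therefore $w=\varepsilon\,ce^{\mathrm i\pi b}$ with $ce^{\mathrm i\pi b}\in\tilde H$. ∎

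## Appendix C. Controlling Infinitesimal Motions

In this appendix we show that $O(d)$ generic vertices admit no infinitesimal motions other than those of $H$. Fix $H$, and write $K=K_H$ and $r=\dim H$. The mixed Hessian of $K$ is the symmetric matrix

$$
M(x,y)=\nabla_1\nabla_2^\top K(x,y)=\frac1\pi\int e^{-(x\cdot u)^2/4-(y\cdot u)^2/4}\,uu^\top\,\rho_H(du).\tag{6}
$$

Let $\delta_n$ be the least dimension of $\ker D\Phi_H(\mathbf X)$ over $\mathbf X\in\mathbb R^{n\times d}$. The minors of $D\Phi_H$ are entire functions. So this minimum is attained almost everywhere, and it equals the minimum over $\mathbb C^{n\times d}$. The group $H$ preserves $\Phi_H$ and acts freely on almost every configuration, so $\delta_n\ge r$.

We first study (6) at imaginary arguments.

**Lemma 5.** *There is $x\in\mathbb R^d$ such that, with*

$$
G_q=\frac1\pi\int e^{q(x\cdot u)^2/4}\,uu^\top\,\rho_H(du),\qquad q=1,2,
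$$

*every eigenvalue of $G_1^{-1}G_2G_1^{-1}$ has multiplicity at most two.*

*Proof.* We choose $x$ so that the integrals concentrate at one pair of points of $H$, at incommensurable scales in the different directions.

*Choice of $x$.* Reorder the coordinates so that $z\mapsto(z_1,\dots,z_r)$ is a finite covering of $\mathbb T^r$ by $H$. Let $H_\pm$ be its fibers over $\pm(1,\dots,1)$. Choose $y$ so that $y\cdot(z-z')$ has a unique maximizer $(z^+,z^-)$ on the finite set $H_+\times H_-$. Fix $a_1>\dots>a_r>0$, linearly independent over $\mathbb Q$. The numbers $b_l=(a_1+a_l)/2$ are then also linearly independent over $\mathbb Q$. For large $\lambda$, define $x$ by

$$
x\cdot z=\sum_{l\le r}\lambda^{a_l}\Re z_l+\lambda^{-a_1}(\log\lambda)^2\,y\cdot z .
$$

*Concentration.* Write $G_q$ as an integral over $(z,z')\in H\times H$, with $u=z-z'$. Then $x\cdot u=2A-J+\eta$, where

$$
A=\sum_{l\le r}\lambda^{a_l},\qquad J=\sum_{l\le r}\lambda^{a_l}(2-\Re z_l+\Re z'_l),\qquad\eta=\lambda^{-a_1}(\log\lambda)^2\,y\cdot u .
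$$

Exchanging $z$ and $z'$ preserves the integrand and sends $J$ to $4A-J$, so we may restrict to $0\le J\le2A$. On this set,

$$
(x\cdot u)^2-4A^2=-(4A-J)J+2(2A-J)\eta+\eta^2\le-2AJ+O(\log^2\lambda).\tag{7}
$$

The region $AJ\le\log^3\lambda$ is a union of small neighborhoods of the points $(z^0,z'^0)\in H_+\times H_-$. On each of them, use the coordinates $\alpha,\beta\in\mathbb R^r$ given by $z_l=e^{\mathrm i\alpha_l}$ and $z'_l=-e^{\mathrm i\beta_l}$. Put $\xi=(\lambda^{b_l}\alpha_l,\lambda^{b_l}\beta_l)_{l\le r}$. Then $\|\xi\|=O(\log^{3/2}\lambda)$, and uniformly on the neighborhood,

$$
(x\cdot u)^2-4A^2=-2\|\xi\|^2+4(\log\lambda)^2\,y\cdot(z^0-z'^0)+o(1).\tag{8}
$$

By (7) and (8), the neighborhood of $(z^+,z^-)$ carries all but a fraction $O(e^{-c\log^2\lambda})$ of the weight $e^{q(x\cdot u)^2/4}$, for some $c>0$. This fraction is smaller than any power of $\lambda$. On that neighborhood, the weight is proportional to $(1+o(1))e^{-q\|\xi\|^2/2}$.

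*Eigenvalues.* For $g\in\mathbb R^d\setminus\{0\}$, expand $g\cdot(z-z')$ in a Taylor series at $(z^+,z^-)$. The series is nonzero, and none of its monomials involves both $\alpha$ and $\beta$. Give $\alpha_l$ and $\beta_l$ the degree $b_l$, and let $w(g)$ be the least degree of a monomial that occurs. By rational independence, at most two of the possible monomials have any given degree.

Choose an orthonormal basis $g_1,\dots,g_d$ adapted to the nested subspaces $\{g:w(g)\ge w\}\cup\{0\}$. The lowest-degree parts $p_1,\dots,p_d$ of the corresponding series are linearly independent. In particular, no value occurs more than twice among the numbers $w_m=w(g_m)$. Moreover, $\lambda^{w_m}g_m\cdot u=p_m(\xi)+o(1)$ uniformly on the neighborhood. In this basis we therefore have

$$
G_q=c_q(\lambda)\,\Delta\,(\Gamma_q+o(1))\,\Delta,\qquad\Delta=\operatorname{diag}(\lambda^{-w_m}).
$$

Here $c_q(\lambda)>0$ is a scalar, and $\Gamma_q$ is the Gram matrix of the $p_m$ under a nondegenerate Gaussian law, which is positive definite.

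Thus $G_1/c_1$ and $G_2/c_2$ both lie between positive constant multiples of $\Delta^2$ in the Loewner order. It follows that $(c_1^2/c_2)G_1^{-1}G_2G_1^{-1}$ is comparable to $c_1G_1^{-1}$, and hence to $\Delta^{-2}$. Its ordered eigenvalues are within constant factors of the ordered numbers $\lambda^{2w_m}$. For large $\lambda$, no three of them coincide. ∎

**Lemma 6.** *We have $\delta_{4d+4}\le3d/2$.*

*Proof.* Take $x$ from Lemma 5, and put $p_1=p_2=0$ and $p_3=p_4=\mathrm ix$ in the complexification $\mathbb C^d$. Form four clusters of $d+1$ vertices, the $i$-th at $p_i,p_i+\epsilon e_1,\dots,p_i+\epsilon e_d$. Any velocities on the $i$-th cluster are the values of a unique affine field $v_i(y)=a_i+B_i(y-p_i)$.

For a vector in $\ker D\Phi_H$ and $i\ne j$, the function

$$
E_{ij}(y,y')=v_i(y)\cdot\nabla_1K(y,y')+v_j(y')\cdot\nabla_2K(y,y')
$$

vanishes whenever $y$ is in cluster $i$ and $y'$ is in cluster $j$. Take divided differences and let $\epsilon\to0$. Rank is lower semicontinuous, so $\delta_{4d+4}$ is at most the dimension of the space of $(a_i,B_i)_{i\le4}$ satisfying

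$$
\nabla_1E_{ij}(p_i,p_j)=0,\qquad\nabla_1\nabla_2^\top E_{ij}(p_i,p_j)=0\qquad(i\ne j).
$$

The first equation reads $B_i^\top\nabla_1K+(\nabla_1^2K)a_i+Ma_j=0$ at $(p_i,p_j)$. Since $K(\cdot,0)=0$ and $M(0,0)=I/\pi$, the pairs $(1,2)$ and $(2,1)$ give $a_1=a_2=0$. Since $M(0,\mathrm ix)=G_1$ is invertible, the pairs $(1,3)$ and $(1,4)$ give $a_3=a_4$. We now impose $a_3=0$, which lowers the dimension by at most $d$.

The second equation becomes $B_i^\top M(p_i,p_j)+M(p_i,p_j)B_j=0$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, it gives $B_j=-G_1^{-1}B_i^\top G_1$. So $B_1=B_2$ and $B_3=B_4$. The pair $(1,2)$ shows that $B_1$ is skew-symmetric. The pair $(3,4)$, where $M=G_2$, shows that $B_1$ commutes with $G_1^{-1}G_2G_1^{-1}$. By Lemma 5, such $B_1$ form a space of dimension at most $d/2$. ∎

**Lemma 7.** *If $n\ge n_0:=14d_0+2$, then $\delta_n=r$.*

*Proof.* Let $m\ge2d+1$. Take $\mathbf X\in\mathbb R^{m\times d}$ that attains $\delta_m$ and satisfies Lemma 4(c). Add further vertices at arbitrary positions. Since $\iota$ is an immersion, the velocity of each new vertex in a kernel vector is determined by the velocities of $x_1,\dots,x_m$. So restriction of kernel vectors is injective, and $\delta_m$ is nonincreasing for $m\ge2d+1$.

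Suppose that $\delta_{m+2}=\delta_m$. Then restriction is bijective for every pair of new positions $y,y'$. Fix $(v_1,\dots,v_m)\in\ker D\Phi_H(\mathbf X)$. The edges from $y$ to $x_1,\dots,x_m$ determine a velocity $v(y)$, which is analytic in $y$. The edge between the two new vertices gives

$$
v(y)\cdot\nabla_1K(y,y')+v(y')\cdot\nabla_2K(y,y')=0\qquad\text{for all }y,y'\in\mathbb R^d.\tag{9}
$$

Compare (9) at $y=x_i$ with the equation for the edge from $x_i$ to $y'$. We get $(v(x_i)-v_i)\cdot\nabla_1K(x_i,y')=0$ for all $y'$, so $v(x_i)=v_i$ by Lemma 4(a,b).

By (9), the flow of $v$ preserves $K$. In particular it preserves $\|\Psi(y)\|$, whose level sets are compact, so the flow is complete. By Theorem 1 and Lemma 3, it is a one-parameter subgroup of $\mathcal G(H,H)$, and hence of $H$. Thus every kernel vector is tangent to the orbit of $H$, and $\delta_m=r$.

We have shown that $\delta_{m+2}\le\max\{r,\delta_m-1\}$. Start from Lemma 6, apply this inequality $3d/2-1$ times, and recall that $r\ge1$. This gives $\delta_{7d+2}=r$, and $7d+2=n_0$. ∎

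## Appendix D. From Local to Global Identifiability

The next lemma removes the need for diagonal values in Theorem 1. It rests on the symmetry of (6), a relation known in integral geometry as John's (1938) equation.

**Lemma 8.** *Let $H,\tilde H$ be frequency tori, and let $U_1,U_2,U_3\subseteq\mathbb R^d$ be open balls. Let $h_i:U_i\to\mathbb R^d$ be analytic maps with invertible derivatives such that*

$$
K_{\tilde H}(h_i(x),h_j(y))=K_H(x,y)\qquad(x\in U_i,\ y\in U_j,\ i\ne j).\tag{10}
$$

*Then $h_3$ is the restriction of some $L\in\mathcal G(H,\tilde H)$.*

*Proof.* We show that $h_2$ continues analytically to $h_3$. For $y\in\mathbb C^d$, consider the following linear system in a complex $d\times d$ matrix $C$:

$$
Dh_1(x)^{-\top}M(x,y)\,C\ \text{ is symmetric for every }x\in U_1.\tag{11}
$$

Its coefficients are entire in $y$. For $y\in U_2$, differentiating (10) shows that the matrix in (11) equals $\tilde M(h_1(x),h_2(y))\,C'$, where $C'=Dh_2(y)C$ and $\tilde M$ is the mixed Hessian of $K_{\tilde H}$. By (6) and the even case of Lemma 4(a), condition (11) holds exactly when $uu^\top C'$ is symmetric for $\rho_{\tilde H}$-almost every $u$. This means that almost every $u$ is an eigenvector of $C'^\top$, so $C'$ is scalar. On $U_2$, the solutions of (11) are therefore the multiples of $Dh_2(y)^{-1}$.

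All minors of order $d^2$ of the system vanish on $U_2$, and hence on $\mathbb C^d$. Choose $d^2-1$ equations that are independent at some point of $U_2$. Their cofactors form an entire solution $C(y)$ of (11) with $\det C\not\equiv0$. The set $\Omega=\{y\in\mathbb C^d:\det C(y)\ne0\}$ is connected, and it meets both $U_2$ and $U_3$. On $U_2\cap\Omega$ we have $Dh_2=c\,C^{-1}$ for a nonvanishing scalar function $c$.

Regard the rows of $C^{-1}$ as holomorphic one-forms $\vartheta_1,\dots,\vartheta_d$, which form a basis at each point of $\Omega$. Each $c\,\vartheta_a$ is closed, so

$$
(dc/c)\wedge\vartheta_a=-d\vartheta_a .
$$

For each $b$, choose $a\ne b$. The coefficient of $\vartheta_b$ in $dc/c$ is then the coefficient of $\vartheta_b\wedge\vartheta_a$ in $-d\vartheta_a$. So $dc/c$ extends to a holomorphic one-form on $\Omega$, which is closed by the identity theorem. By integration, first $c$ and then $h_2$ continue analytically along every path in $\Omega$.

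Continue $h_2$ along a path from $U_2$ to a point of $U_3$, and call the resulting $\mathbb C^d$-valued germ $h$. Both kernels are entire, so (10) persists under continuation. For real $y$ near the endpoint and all $x\in U_1$,

$$
K_{\tilde H}(h_1(x),h(y))=K_H(x,y)=K_{\tilde H}(h_1(x),h_3(y)).
$$

By Lemma 4(a), $\psi(h(y)\cdot u)=\psi(h_3(y)\cdot u)$ for $\rho_{\tilde H}$-almost every $u$. The function $\psi$ is injective near $0\in\mathbb C$. Also, $\rho_{\tilde H}$ gives positive mass to every neighborhood of the origin and none to proper subspaces. Hence $h(y)=h_3(y)$.

Finally, continue (10) for $(i,j)=(2,3)$ in the variable $x$ along the same path. We obtain $K_{\tilde H}(h_3(x),h_3(y))=K_H(x,y)$ near the endpoint, and hence on all of $U_3\times U_3$. Theorem 1 and Lemma 3 complete the proof. ∎

*Proof of Theorem 2.* (a) The reverse implication follows from Lemma 3. For the forward implication we may fix $\tilde H$, since there are countably many frequency tori.

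Call a configuration of at least $n_0$ points *regular for $H$* if three conditions hold: the kernel of $D\Phi_H$ has dimension $\dim H$, the map $\iota$ of Lemma 4(c) is an injective immersion, and the first point has no zero coordinate. By Lemmas 4 and 7, almost every configuration is regular.

The analytic set $\{(\mathbf X,\tilde{\mathbf X}):\Phi_{\tilde H}(\tilde{\mathbf X})=\Phi_H(\mathbf X)\}$ is a countable union of analytic submanifolds (Bierstone and Milman, 1988). By Sard's theorem, almost every $\mathbf X$ is a regular value of the projection from each of them. For such $\mathbf X$, every solution $\tilde{\mathbf X}$ equals $\Theta(\mathbf X)$ for some analytic map $\Theta$, defined near $\mathbf X$, with

$$
\Phi_{\tilde H}\circ\Theta=\Phi_H .\tag{12}
$$

Since $\mathcal G(H,\tilde H)$ is compact, it suffices to prove the following: every nonempty open subset of the domain of $\Theta$ contains a point $\mathbf X^0$ with $\Theta(\mathbf X^0)=\mathbf X^0L^\top$ for some $L\in\mathcal G(H,\tilde H)$.

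By (12) and Lemma 7, $D\Theta$ has rank at least $nd-d_0$ at almost every point. At such a point, choose $nd-d_0$ independent rows of $D\Theta$. At most $d_0$ vertices have a row left out. Since $n-n_0\ge d_0+2$, there is a set $S$ of $n_0$ vertices for which the corresponding part $\Theta_S$ of $\Theta$ is locally a submersion, and at least three vertices lie outside $S$. Submersions pull null sets back to null sets. So we can choose $\mathbf X^0$, with image $\tilde{\mathbf X}^0=\Theta(\mathbf X^0)$, such that $\mathbf X^0_S$ is regular for $H$ and $\tilde{\mathbf X}^0_S$ is regular for $\tilde H$. Let $\iota$ and $\tilde\iota$ be the associated maps.

Now hold the rows in $S$ fixed and let the others vary near $\mathbf X^0$. By (12), $\Theta_S$ stays in the level set of $\Phi_{\tilde H}$ through $\tilde{\mathbf X}^0_S$. By the constant rank theorem, this level set locally coincides with the orbit of $\tilde H$. So $\Theta_S$ is obtained from $\tilde{\mathbf X}^0_S$ by multiplying the rows by some $g\in\tilde H$. This $g$ is analytic in the free rows, as it can be read off from the first point of $S$. Multiplying all rows of $\Theta$ by $g^{-1}$ preserves (12) and the value at $\mathbf X^0$, and it makes $\Theta_S$ constant.

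For $i\notin S$ we now have $\tilde\iota(\Theta_i)=\iota(x_i)$. Since $\tilde\iota$ is injective, $\Theta_i=h_i(x_i)$ depends on $x_i$ alone. Since $\iota$ is an immersion, $Dh_i$ is invertible. Apply Lemma 8 to three vertices outside $S$. It shows that one of the $h_i$ equals some $L\in\mathcal G(H,\tilde H)$ on a ball. For $j\in S$ and $y$ in that ball,

$$
K_{\tilde H}(\tilde x_j^0,Ly)=K_H(x_j^0,y)=K_{\tilde H}(Lx_j^0,Ly),
$$

so $\tilde x_j^0=Lx_j^0$ by Lemma 4(a,b). For every $i\notin S$, it follows that $\tilde\iota(\tilde x_i^0)=\iota(x_i^0)=\tilde\iota(Lx_i^0)$. Hence $\tilde x_i^0=Lx_i^0$ as well.

(b) Near almost every $\mathbf X$, the map $\Phi_H$ has constant rank. Its level set is then a manifold of dimension at least $nd-\binom n2$. This expression is concave in $n$ and equals $d$ at $n=1$ and at $n=2d$. So for $n\le4d_0$, the level set has dimension at least $2d_0$, while orbits of $\mathcal G(H,H)$ have dimension at most $d_0$. ∎

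## Appendix E. Proof of Main Result

*Proof of Lemma 2.* For $s\ne t$, we have $\mathbb E\operatorname{sgn}(a+N_{i,s}-N_{i,t})=\psi(a)$. The rows are independent, so $K_k(x_i,x_j)=(1-1/T)\,\mathbb E\tau_{i,j}$. Changing the observations at one time point changes $\tau_{i,j}$ by at most $4/T$. The bounded differences inequality (McDiarmid, 1989) gives the first claim.

For the second, expand $\psi(x\cdot(z-z'))\psi(y\cdot(z-z'))$ in a Fourier series on $\mathbb T^{d_0}\times\mathbb T^{d_0}$. This function is entire in the angles, so its coefficient at $(a,a')$ is at most $Ce^{-2\|a\|_1-2\|a'\|_1}$ in modulus. The value $K_H(x,y)$ is the sum of the coefficients with $a,a'\in H^\perp$. The value $K_k(x,y)$ is the sum of those with $\sum_la_lk_l\equiv\sum_la'_lk_l\equiv0\pmod T$. The two sums have the same terms with $\|a\|_1,\|a'\|_1\le\ell$, and the others contribute $O(e^{-\ell})$. ∎

Let $\mathcal N\subset\mathbb R^{n_1\times d}$ be the set of configurations that, for some frequency torus, are not regular or violate the conclusion of Theorem 2(a). It is a countable union of null sets. Write $\mathbf A$ for the matrix of anchor positions.

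**Lemma 9.** *Under Assumption 1, for each frequency torus $H$ there is a constant $C$ such that, for all $\mathbf Y\in\mathcal B^{n_1}$ and $y,y'\in\mathcal B$,*

$$
\min_{L\in\mathcal G(H,H)}\|\mathbf Y-\mathbf AL^\top\|_F\le C\,\|\Phi_H(\mathbf Y)-\Phi_H(\mathbf A)\|_\infty,\tag{13}
$$

$$
\|y-y'\|\le C\max_{j\le n_1}|K_H(y,x_j)-K_H(y',x_j)|.\tag{14}
$$

*Proof.* Suppose that (13) fails with $C=m$ at $\mathbf Y_m$, for each integer $m$. After applying an element of $\mathcal G(H,H)$, we may assume that the minimum is attained at $L=I$. Then $\mathbf Y_m-\mathbf A$ is orthogonal to the tangent space at $\mathbf A$ of the orbit. By compactness and Theorem 2(a), $\mathbf Y_m\to\mathbf A$.

A limit point of $(\mathbf Y_m-\mathbf A)/\|\mathbf Y_m-\mathbf A\|_F$ is then a unit vector in $\ker D\Phi_H(\mathbf A)$ that is orthogonal to the orbit. This contradicts regularity. Inequality (14) holds because an injective immersion is bi-Lipschitz on a compact ball. ∎

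*Proof of Theorem 3.* (a) Let $\epsilon_0$ be the largest value of $|\tau_{i,j}-K_H(x_i,x_j)|$ over pairs of anchors, and $\epsilon_1$ the largest value over all pairs. By Lemma 2 and a union bound,

$$
\epsilon_0=O_P(T^{-1/2}),\qquad\epsilon_1=O_P\big(\sqrt{(\log n)/T}\big).
$$

After relabeling the coordinates, we may assume that $H$ comes first among its relabelings in the enumeration. Finitely many tori $\tilde H$ precede it, and for each of them $\mathcal G(H,\tilde H)$ is empty. By Theorem 2(a), each compact set $\Phi_{\tilde H}(\mathcal B^{n_1})$ is at a fixed positive distance from $\Phi_H(\mathbf A)$. For $H$ itself, the value of (2) is at most $\epsilon_0$. Hence $\hat H=H$ with probability tending to one.

On that event, the fitted anchors $\hat{\mathbf A}$ satisfy $\|\Phi_H(\hat{\mathbf A})-\Phi_H(\mathbf A)\|_\infty\le2\epsilon_0$. By (13), there is $L\in\mathcal G(H,H)$ with $\|\hat x_j-Lx_j\|\le C\epsilon_0$ for all $j\le n_1$.

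The kernel $K_H$ is Lipschitz on $\mathcal B\times\mathcal B$ and invariant under $L$. For $i>n_1$, the objective in (3) is therefore at most $C\epsilon_1$ at $Lx_i$, and hence also at $\hat x_i$. It follows that

$$
\max_{j\le n_1}\big|K_H(L^{-1}\hat x_i,x_j)-K_H(x_i,x_j)\big|\le C\epsilon_1,
$$

with $C$ independent of $i$. By (14), $\max_i\|\hat x_i-Lx_i\|\le C\epsilon_1$.

(b) By Lemma 2, $\max_{i\ne j}|\tau_{i,j}-K_k(x_i,x_j)|=o_P(1)$. So it suffices to show that the error tends to zero along any deterministic sequence of inputs for which $T\to\infty$ and this maximum tends to zero. We may pass to subsequences.

By a diagonal argument, assume that for each $a\in\mathbb Z^{d_0}$ the relation $\sum_la_lk_l\equiv0\pmod T$ either holds for all large $T$ or fails for all large $T$. The vectors for which it holds form a subgroup $\Lambda$. Since $T$ is prime, $ma\in\Lambda$ with $m\ne0$ implies $a\in\Lambda$. Hence $\Lambda=H^\perp$ for a closed connected subgroup $H$. This is a frequency torus, because the residues $\pm k_l$ are distinct. By Lemma 2, $K_k\to K_H$ uniformly on $\mathcal B\times\mathcal B$.

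In the same way, we may assume that $K_{\check k}\to K_{\tilde H}$ and that the fitted anchors converge to some $\tilde{\mathbf A}$. The minimum in (2) tends to zero, so $\Phi_{\tilde H}(\tilde{\mathbf A})=\Phi_H(\mathbf A)$. By Theorem 2(a), $\tilde{\mathbf A}=\mathbf AL^\top$ for some $L\in\mathcal G(H,\tilde H)$, and this $L$ has the form $\operatorname{diag}(w)P$.

The objective in (3) at $Lx_i$, and hence at $\check x_i$, now tends to zero uniformly in $i>n_1$. Therefore

$$
\max_{i\in[n]}\max_{j\le n_1}\big|K_H(L^{-1}\check x_i,x_j)-K_H(x_i,x_j)\big|\to0,
$$

and (14) gives $\max_i\|\check x_i-Lx_i\|\to0$.

(c) Let $\epsilon=\frac12\sqrt{(\log n)/T}$, which is at most $R_0$ for large $T$. For each $i>n_1$, consider the model in which $x_i=\epsilon e_1$ and all other non-anchor rows vanish. The Kullback–Leibler divergence between the laws of the raw series under any two of these models is $T\epsilon^2/2=(\log n)/8$.

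Orthogonal maps preserve row norms, so an estimator with error below $\epsilon/2$ modulo $\mathbb O_d$ reveals $i$. By Fano's inequality, under one of these models it fails to do so with probability at least

$$
1-\frac{(\log n)/8+\log2}{\log(n-n_1)} .
$$

This exceeds $1/2$ for large $n$, which proves the claim with $c=1/4$. ∎
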